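# Complexity of the Continuous Time Linear Quadratic Regulator with Box Constraints and Diagonal Input Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many time intervals, and how much computation, the continuous-time constrained linear quadratic regulator (CLQR) requires when the number $m$ of inputs is large and the cost tolerance $\varepsilon$ is small. We treat box constraints and a diagonal input penalty, on a finite horizon or, for stable plants, on an infinite horizon. A method based on nested grids computes a feasible $\varepsilon$-optimal input in time $\exp\sqrt{\tfrac12\ell\log(m\ell)}$ times a polynomial in the problem size, $\kappa$ and $\ell$. Here $\kappa$ bounds the norms and time scales of the data, and $\ell=\lceil\log(\kappa/\varepsilon)\rceil$. No switching structure is assumed. For bounded $\kappa$, the exponent is asymptotically exact, including its constant, when $m$ grows faster than every power of $\log(1/\varepsilon)$ and more slowly than every power of $1/\varepsilon$. In that range some stable plants require this many parameters from every piecewise polynomial hold. Under the strong exponential time hypothesis, the constant cannot be lowered even for computing the optimal cost alone. For general polyhedral constraints the worst-case number of parameters is instead $\varepsilon^{-1/2}$, up to factors polynomial in $\kappa$ and $\ell$, and the zero-order hold attains it.

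*Keywords:* Constrained Linear Quadratic Regulation, Continuous Time Systems, Model Predictive Control, Computational Complexity

## 1. MOTIVATIONS FOR A COMPLEXITY ANALYSIS IN CONTINUOUS TIME

On a finite horizon, a discrete-time CLQR is a convex quadratic program. It can be solved in time polynomial in its size and in the number of digits required. A predictive controller designed in continuous time must also decide how to represent its input signal, and that decision sets the size of the problem.

Pannocchia et al. (2009) proposed piecewise linear holds on successively refined grids. Without constraints, these holds raise the order of convergence of the cost from two to four. On any given grid, the resulting problem is no harder than a discrete-time problem of equal size.

What remains open is how large that size has to be. Constraints create corners in the optimal input. Each corner passes through the plant and affects the other inputs, which may then develop corners of their own. We ask whether this mechanism imposes a highest attainable order of convergence and, if it does not, what the true rate is.

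## 2. PROBLEM DEFINITION

We consider the system $\dot x=Ax+Bu$, $x(0)=x_0$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and the problem

$$V^*=\min_{u(t)\in\mathbb U}V(u),\qquad V(u)=\frac12\int_0^T(x'Qx+u'Ru)\,dt+\frac12x(T)'Px(T).\tag{1}$$

The terminal term is absent if $T=\infty$. A feasible input is *$\varepsilon$-optimal* if $V(u)\le V^*+\varepsilon$, where $0<\varepsilon\le1/2$.

*Assumption 1.* The set $\mathbb U$ is a product of closed intervals containing $0$. The matrix $R$ is diagonal and positive definite, and $Q,P\succeq0$. The norms of $A,B,Q,P,R,R^{-1},x_0$ are at most a given $\kappa\ge2$. Moreover, one of the following holds:

- (a) $T\le\kappa$ and $\|e^{At}\|\le\kappa$ on $[0,T]$;
- (b) $T=\infty$ and $\|e^{At}\|\le\kappa e^{-t/\kappa}$ for $t\ge0$.

The intervals may be unbounded, and constraints may be active at the origin.

Logarithms are natural, and we write

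$$L=\log(1/\varepsilon),\qquad \ell=\lceil\log(\kappa/\varepsilon)\rceil,\qquad \Phi=\exp\sqrt{\tfrac12\,\ell\log(m\ell)}.$$

Vectors carry the Euclidean norm $|\cdot|$, and signals carry the $L^2$ norm $\|\cdot\|$. The letters $C,c$ denote positive absolute constants. A quantity is *moderate* if it is at most $(\kappa\ell)^C$, and $\tilde O(\delta)$ denotes $\delta$ times a moderate quantity. In statements about running time, the data are rational and $S\ge n+m$ is their total bit length.

Convergence of discretized solutions to the solution of (1) was studied by Yuz et al. (2005) and Pannocchia et al. (2010). Pannocchia et al. (2015) added adaptive refinement with a computable lower bound on the cost. Algebraic error estimates with constraints were given by Hager (1975) and Dontchev et al. (2000). Methods that adapt both the grid and the polynomial degree, such as that of Liu et al. (2015), can converge much faster once the corners are located. For a fixed plant and a bounded horizon the number of corners is bounded (Shen, 2014), but this gives no estimate that is polynomial in the dimensions. We know of no earlier guarantee for (1) that is polynomial in the dimensions and grows more slowly than every power of $1/\varepsilon$.

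In this work we prove such a guarantee under Assumption 1 (Theorem 5). We then show that its exponent is exact in the range

$$\log L=o(\log m),\qquad \log m=o(L),\tag{2}$$

where, for bounded $\kappa$,

$$\log\Phi=(1+o(1))\sqrt{\tfrac12\log m\,\log(1/\varepsilon)}.$$

The lower bound on the number of parameters is unconditional (Theorem 8). The lower bound on running time assumes the strong exponential time hypothesis (Theorem 9). Both are worst-case statements, in which the plant depends on $\varepsilon$. Theorem 10 shows that the box constraints cannot be replaced by general polyhedral ones.

Several ingredients come from elsewhere. The algorithm uses Picard iteration, multiple shooting (Bock and Plitt, 1984), and a generalized conditional gradient step (see Bach, 2015). Multiplying oscillations by composition is the idea behind the lower bounds of Telgarsky (2016). Kawamura (2010) enumerated cases along the time axis, undoing each partial computation afterwards, to prove hardness for general Lipschitz differential equations. Feischl et al. (2025) reduce satisfiability to numerical tasks for neural networks. The constraints in Theorem 10 use the folding device of Ben-Tal and Nemirovski (2001).

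## 3. INPUT PARAMETERIZATION ON NESTED GRIDS AND CONVERGENCE ANALYSIS

### 3.1 Optimality conditions and cost error

We scale the inputs so that $R=I$. The constraints remain a box and the norms remain moderate. Rounding the scale factors to $O(\ell)$ digits changes the cost negligibly. Let $\operatorname{sat}$ denote the projection onto $\mathbb U$.

For any input $u$, let $z[u]=(x,p)$ be its state and costate, with $p(T)=Px(T)$, or with $p\in L^2$ if $T=\infty$. They satisfy

$$\dot z=\mathcal Az+\mathcal Bu,\qquad \mathcal A=\begin{bmatrix}A&0\\-Q&-A'\end{bmatrix},\quad \mathcal B=\begin{bmatrix}B\\0\end{bmatrix}.\tag{3}$$

The *switching function* is $\sigma[u]=\mathcal Cz[u]$, where $\mathcal C=[0,\,-B']$. Note that $\mathcal C\mathcal B=0$.

We have $\nabla V(u)=u-\sigma[u]$ and $\sigma[u]=\sigma[0]-Ku$, where $K$ is self-adjoint and positive semidefinite, with moderate norm. Fix a moderate integer $\bar k\ge2+\|K\|$, and put $\|v\|_H^2=\|v\|^2+\langle v,Kv\rangle$. By strong convexity, the optimal input is the unique solution of $u^*=\operatorname{sat}\sigma^*$, where $\sigma^*=\sigma[u^*]$.

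*Lemma 2.* (Error bounds). The following hold.

- (a) Every feasible $u$ satisfies $V(u)-V^*\ge\frac12\|u-u^*\|_H^2$.
- (b) Every signal $s$ satisfies $V(\operatorname{sat}s)-V^*\le\bar k\|s-\sigma^*\|^2$.
- (c) Every $v$ satisfies $\|v-u^*\|\le\bar k\|v-\operatorname{sat}\sigma[v]\|$.
- (d) With $\omega=1/\bar k$, every $v$ satisfies

$$\|(1-\omega)v+\omega\operatorname{sat}\sigma[v]-u^*\|_H\le(1-\omega/2)\|v-u^*\|_H.$$

*Proof.* Since $V$ is quadratic,

$$V(u)-V^*=\tfrac12\|u-u^*\|_H^2+\langle u^*-\sigma^*,u-u^*\rangle.\tag{4}$$

The last term is nonnegative for feasible $u$, which gives (a). If $u=\operatorname{sat}s$, then $\langle u-s,u-u^*\rangle\le0$ and $\|u-u^*\|\le\|s-\sigma^*\|$. The last term of (4) is therefore at most $\|s-\sigma^*\|^2$, which gives (b).

Put $e=v-u^*$ and $f=\operatorname{sat}\sigma[v]-u^*$. Projections are firmly nonexpansive, so

$$\|f\|^2\le-\langle f,Ke\rangle\le\langle f,K(f-e)\rangle.$$

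Hence $\|f\|\le\|K\|\|f-e\|$, which gives (c). The first of these inequalities and the convexity of $\|\cdot\|^2$ also give

$$\|(1-\omega)e+\omega f\|_H^2\le(1-\omega)\|e\|_H^2+\omega\big(\omega(2+\|K\|)-1\big)\|f\|^2.$$

The last term is nonpositive, and (d) follows. ∎

*Lemma 3.* (Truncation). Under Assumption 1(b), there is a moderate time after which the input can be required to vanish, at an increase of at most $\varepsilon/2$ in the optimal cost.

*Proof.* The cost of the zero input from a state $x$ is $\frac12x'Px$, where $A'P+PA=-Q$ and $\|P\|$ is moderate. Thus $\int_t^\infty|u^*|^2=\tilde O(|x^*(t)|^2)$. By stability, $W(t)=\int_t^\infty|x^*|^2$ is also $\tilde O(|x^*(t)|^2)$. Since $\dot W=-|x^*|^2$, the function $W$ decays exponentially with a moderate time constant. Consequently $\|P\||x^*(t)|^2\le\varepsilon$ at some $t$ below a moderate bound. Set the input to zero from that time on. ∎

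The truncated problem has the form (1), with the rational matrix $P$ just defined. In the rest of Sections 3 and 4 we may therefore assume that $T$ is finite and moderate.

### 3.2 Nested grids

Let $\Lambda\ge1$ be a moderate bound on the norms of $\mathcal A,\mathcal B,\mathcal C$. We first solve (3) with $u=\operatorname{sat}\mathcal Cz$ on a short block, from a given initial value.

We need to saturate polynomials. Suppose that $s$ is a vector polynomial of degree at most $d$. For each component and each finite bound to which it is not identically equal, enclose the times at which the two agree in small rational intervals. Use the bound itself on these intervals, and use the exact saturated component elsewhere. This gives a feasible piecewise polynomial, with at most $4md$ breakpoints, that is as close to $\operatorname{sat}s$ as desired. The enclosures can be computed in time polynomial in the degree, the coefficient length and the number of digits (Basu et al., 2006).

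*Algorithm 1.* Data: a block $[t_0,t_0+h]$, an initial value $\zeta$, integers $M\ge2$ and $J\ge1$, and a tolerance $\delta$.

Put $h_j=hM^{-j}$. Let $\hat z$ be the exact solution of (3), starting from $\zeta$, driven by the input emitted so far. Apply the following procedure to the whole block, with $j=0$ and $\xi\equiv\zeta$.

Given an interval $I$, a level $j$ and a polynomial $\xi$:

(1) Compute a feasible piecewise polynomial $v$ with $|v-\operatorname{sat}\mathcal C\xi|\le\delta^2$ on $I$.

(2) If $j=J$, emit $u=v$ and $\hat\sigma=\mathcal C\xi$ on $I$, and return.

(3) Otherwise, cut $I$ at the breakpoints of $v$ and at the points of $t_0+h_{j+1}\mathbb Z$. Visit the pieces from left to right. On a piece $[a,b]$, compute $\zeta_a$ with $|\zeta_a-\hat z(a)|\le\delta^2$, and define

$$(\Gamma\psi)(t)=\zeta_a+\int_a^t(\mathcal A\psi+\mathcal Bv)\,d\tau.$$

Apply the procedure to $[a,b]$, the level $j+1$ and the polynomial $\Gamma^3\xi$.

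The order of the visits matters. When a piece is reached, everything to its left has been completed at the finest level. Even a coarse polynomial therefore starts from a fully accurate value, and the gains of successive levels multiply.

*Lemma 4.* (Convergence of the nested grids). If $h\le c\Lambda^{-3}$, Algorithm 1 emits a feasible input of degree at most $3J$ on at most $(M+12mJ)^{J+1}$ intervals. Throughout the block,

$$|u-\operatorname{sat}\hat\sigma|\le\delta^2,\qquad |\hat\sigma-\mathcal C\hat z|\le M^{-J(J+1)}|\zeta|+C\Lambda\delta^2.$$

*Proof.* Each level raises the degree by at most three and cuts an interval into at most $M+12mJ$ pieces. Only the last inequality remains to be proved.

Let $E_j$ and $F_j$ be the suprema of $|\xi-\hat z|$ and $|\mathcal C(\xi-\hat z)|$ over all intervals of level $j$. Put $D_j=F_j+h_jE_j$. On an interval of level $j$,

$$|v-u|\le\rho:=F_j+F_J+2\delta^2.$$

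On one of its pieces $[a,b]$, let $y$ solve (3) with input $v$ and $y(a)=\hat z(a)$. Because $\mathcal C\mathcal B=0$, we have

$$\|\mathcal Ce^{\mathcal At}\mathcal B\|\le2\Lambda^3t\qquad(0\le t\le h).\tag{5}$$

It follows that

$$|y-\hat z|\le2\Lambda h_{j+1}\rho,\qquad |\mathcal C(y-\hat z)|\le\Lambda^3h_{j+1}^2\rho.$$

In the supremum norm, $\Gamma$ has Lipschitz constant at most $\Lambda h_{j+1}$, and $|\Gamma y-y|\le\delta^2$. Hence

$$|\Gamma^3\xi-y|\le(\Lambda h_{j+1})^3(E_j+2\Lambda h_{j+1}\rho)+2\delta^2.$$

Combining these estimates, and taking $c$ small, gives

$$D_{j+1}\le C\Lambda^4h_{j+1}^2(D_j+D_J)+C\Lambda\delta^2\le\tfrac14M^{-2(j+1)}(D_j+D_J)+C\Lambda\delta^2.$$

Iteration yields

$$D_J\le\tfrac14M^{-J(J+1)}D_0+\tfrac13D_J+C\Lambda\delta^2.$$

Since $0\in\mathbb U$, we have $|u|\le\Lambda|\hat z|+D_J+\delta^2$. Gronwall's inequality gives $E_0\le C\Lambda^2h(|\zeta|+D_J+\delta^2)$, and so $D_0\le|\zeta|+D_J+\delta^2$. Substituting this bound and solving for $D_J$ completes the proof. ∎

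## 4. ALGORITHM FOR COMPUTATION OF THE OPTIMAL INPUT

### 4.1 Coupling the blocks

Divide $[0,T]$ into a moderate number of blocks of length $h$, with

$$h\le c\Lambda^{-3},\qquad \Lambda^3h^2\le1/(8\bar k^2).$$

Let $Z(u)$ list the values of $z[u]$ at the left ends of the blocks. This map is affine in $u$. It is evaluated by integrating the state forward and the costate backward. With $C$ sufficiently large, choose a rational $\delta$ within a factor of two of $\sqrt\varepsilon\,(\kappa\ell)^{-C}$, and put

$$M=m\ell,\qquad J=\Big\lceil\sqrt{\log(1/\delta)/\log M}\Big\rceil.$$

*Algorithm 2.* Initialize $\zeta=Z(0)$. All values assigned to $\zeta$ are computed to accuracy $\delta$.

(1) Run Algorithm 1 on every block, starting from the corresponding entry of $\zeta$. Concatenate the results to obtain $u$ and $\hat\sigma$.

(2) Set $\zeta\leftarrow(1-\omega)\zeta+\omega Z(u)$, where $\omega=1/\bar k$.

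(3) After $\lceil C\bar k\log(1/\delta)\rceil$ iterations, return the last $u$. Otherwise go to 1.

Only $\zeta$ is carried from one iteration to the next, so the grids do not accumulate.

### 4.2 Number of intervals and running time

*Theorem 5.* (Upper bound). Under Assumption 1, Algorithm 2 returns an $\varepsilon$-optimal input. It is piecewise polynomial of degree $O(\sqrt\ell)$ on at most $(m\kappa\ell)^C\Phi$ intervals, and is zero afterwards if $T=\infty$. This input, and a number within $\varepsilon$ of $V^*$, are computed in at most $(S\kappa\ell)^C\Phi$ bit operations.

*Proof.* For the analysis only, define $v=0$ initially and update $v\leftarrow(1-\omega)v+\omega u$ together with $\zeta$. Since $Z$ is affine, $|\zeta-Z(v)|\le\bar k\delta$ at every iteration. Put $e=v-u^*$ and $\bar u=\operatorname{sat}\sigma[v]$.

Suppose that $\|e\|_H\le1+\sqrt{2V(0)}$, which holds initially by Lemma 2(a). Then $|\zeta|$ is moderate. On each block, $\hat z$ and $z[v]$ solve (3) with inputs $u$ and $v$, and their initial values differ by $\tilde O(\delta)$. By (5), Lemma 4 and $M^{-J^2}\le\delta$,

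$$\|\hat\sigma-\sigma[v]\|\le\frac{\|u-v\|}{8\bar k^2}+\tilde O(\delta).\tag{6}$$

The same bound holds for $\|u-\bar u\|$. Since $\|\bar u-v\|\le\bar k\|e\|$, we obtain

$$\|u-\bar u\|\le\frac{\|e\|}{4\bar k}+\tilde O(\delta),\qquad \|u-\bar u\|_H\le\tfrac14\|e\|_H+\tilde O(\delta).$$

By Lemma 2(d), the next error $e^+$ satisfies

$$\|e^+\|_H\le(1-\omega/4)\|e\|_H+\tilde O(\delta).$$

Our choice of $\delta$ therefore preserves the assumed bound on $\|e\|_H$. At the last iteration, $\|e\|=\tilde O(\delta)$, and (6) gives $\|\hat\sigma-\sigma^*\|=\tilde O(\delta)$. Lemma 2(b) and $|u-\operatorname{sat}\hat\sigma|\le\delta^2$ now imply

$$V(u)-V^*=\tilde O(\delta^2)\le\varepsilon/4.$$

This leaves room for the truncation error of Lemma 3.

To count the intervals, note that $J^2=O(\ell)$, so

$$(M+12mJ)^{J+1}\le M^{J+1}e^{12J(J+1)/\ell}=O(M^{J+1}).$$

Also, $\log(1/\delta)\le\ell/2+C\log(\kappa\ell)$. Hence

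$$(J-1)\log M\le\sqrt{\tfrac12\ell\log M}+\sqrt{C\log(\kappa\ell)\log M}\le\log\Phi+C\log(m\kappa\ell).$$

Finally, the polynomials in Algorithm 1 and their derivatives have moderate values, by induction on the level. The root enclosures therefore need only $O(\ell+\log S)$ digits. The initial values are rounded, and each of the $J$ levels adds polynomially many digits to the coefficients. The linear responses $\hat z$ and $Z(u)$, and the cost $V(u)$, are evaluated piece by piece using Taylor series. Their rounding errors are amplified by at most a moderate factor times the number of pieces. Thus the work per piece and per iteration is polynomial in $S$ and $\ell$. The number of iterations is moderate. ∎

For an unstable plant with $0$ in the interior of $\mathbb U$, case (a) can be used with the Riccati terminal penalty, as in Pannocchia et al. (2009). The finite horizon value is then a lower bound on the infinite horizon value. If the unconstrained feedback is feasible from the computed terminal state, appending it gives an $\varepsilon$-optimal infinite horizon input. In this use, $\kappa$ includes the open-loop growth on $[0,T]$.

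## 5. CASE STUDIES: PLANTS THAT ATTAIN THE BOUNDS

### 5.1 A plant with a self-similar optimal input

We consider problems of the special form

$$\dot x=-x+Bu,\quad Q=I,\quad R=I,\quad T=\infty,\quad 0\le u_i\le\bar u_i\le\infty,\quad \|B\|,|x_0|\le C.\tag{7}$$

They satisfy Assumption 1(b) with an absolute $\kappa$. In terms of $\pi=-p$, their optimality conditions reduce to

$$\ddot\pi=\pi+B\operatorname{sat}(B'\pi).\tag{8}$$

Conversely, suppose that $\pi$ solves (8) on $(-\infty,t_f]$, and that $\pi,\dot\pi$ decay exponentially as $t\to-\infty$. Reverse time, and put $p=-\pi$ and $x=p-\dot p$. These are the costate and state of $u=\operatorname{sat}(B'\pi)$, so this input is optimal for its initial state. We construct such a solution, using the time variable on $(-\infty,t_f]$ throughout.

The solution consists of nested clocks. One sweep of a clock drives $2M$ sweeps of the next. The coupling in (8) is symmetric, so each clock also disturbs its driver. These disturbances must be compensated exactly, since they could otherwise overwhelm the much smaller signals of the faster clocks.

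Let $M$ be a large integer and let $J\ge2$. Put

$$\theta=4M+1,\quad \eta=M^{-C_0},\quad \tau_j=\eta\theta^{-j},\quad \gamma_j=\eta\tau_j^2,\quad \alpha_0=\tau_0,\quad \alpha_{j+1}=\gamma_j\alpha_j.$$

We write $O^*(r)$ for a quantity bounded by $M^Cr$, with $C$ independent of $C_0$ and $J$. The absolute constant $C_0$ is chosen last and is sufficiently large. Then

$$\log(1/\alpha_J)=J^2\log\theta+O(J\log M).\tag{9}$$

*Level* $j$, for $0\le j\le J$, has coordinates $q_j=(y_j,c_j,e_j)\in\mathbb R\times\mathbb R\times\mathbb R^M$. Here $y_j$ is the clock, $c_j$ supplies thresholds, and $e_j$ displays a digit used in Section 5.3. The rest position is $q^\circ=(-\frac12,1,0)$.

*Group* $j$, for $0\le j<J$, has one input for each odd $k\in\{1,\dots,\theta\}$ and each $i\in\{1,2,3\}$. For this input define

$$\vartheta=\frac{k-1+i/4-1/16}{\theta},\quad a=(1,-\vartheta,0),\quad \varphi=\big[a'q_j+\gamma_jw'q_{j+1}\big]_0^\Delta,\quad \Delta=\frac1{8\theta}.$$

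The brackets denote clipping to $[0,\Delta]$, and the weight vector $w$ is still to be chosen. Consider the system

$$\ddot q_j=q_j-f_j+\tau_{j-1}^{-2}\sum_{\text{group }j-1}\varphi w+\eta\sum_{\text{group }j}\varphi a,\tag{10}$$

in which sums over nonexistent groups are omitted. We take $f_j=q^\circ$ for $j\ge1$ and $f_0=(\beta/\tau_0,1,0)$. The absolute real constant $\beta$ is determined in Lemma 7.

A *sweep of level $j$* is a motion of $(y_j,c_j),q_{j+1},\dots,q_J$ under (10), lasting a time $\tau_j$, with no force from group $j-1$ on $(y_j,c_j)$. It starts from

$$(y_j,c_j)=(0,1),\qquad \tau_j(\dot y_j,\dot c_j)=(1,0),$$

with all deeper levels at rest at $q^\circ$. Let $s\in[0,1]$ be the elapsed time divided by $\tau_j$. Since $0\le\varphi\le\Delta$, every choice of weights gives

$$(y_j,c_j)=(s,1)+O^*(\eta)\quad\text{in }C^1[0,1].\tag{11}$$

The time reversal of a sweep also solves (10). We divide $[0,1]$ into $\theta$ equal *slots*, numbered from one.

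*Lemma 6.* (Exact repetition). There are weights of size $O^*(1)$, summing to zero in each group, for which every sweep of a level $j<J$ has the following properties.

- (a) For $k=1,\dots,M$, slot $4k-2$ is a sweep of level $j+1$, and slot $4k$ is its time reversal. In both, $e_{j+1}$ equals the $k$th unit vector.
- (b) In the odd slots, all levels beyond $j+1$ rest at $q^\circ$. Up to errors $O^*(\eta)$, we have $c_{j+1}=1$ and $e_{j+1}\ge0$ in these slots, and $y_{j+1}\le0$ in slots $1,5,\dots,\theta$.
- (c) In slot $4k-1$, up to errors $O^*(\eta)$, the digit $e_{j+1}$ is unchanged and $1\le y_{j+1}\le3/2$, with $y_{j+1}\ge19/16$ on at least half of the slot.
- (d) At the end of the sweep, all levels beyond $j$ are again at rest at $q^\circ$.

*Proof.* We use downward induction on $j$ and write $q=q_{j+1}$.

Properties (a) and (d) prescribe the position and velocity of $q$ at both ends of every odd slot. They are those of the rest position, or those at an end of the already constructed sweep of level $j+1$ or its reversal, with the appropriate digit. We also prescribe that, after each odd slot, the sum of $\Delta w$ over the inputs of group $j$ used so far equals $-\tau_j^2(0,0,e)$. Here $e$ is the next digit, and $e=0$ after the last slot. This force holds the digit constant and does not act on the other two coordinates. Each odd slot thus has three vector conditions and three weight vectors.

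To meet these conditions, consider an auxiliary system. It consists of $(y_j,c_j)$ on $[0,1]$, and of $q$ on each odd slot separately, started from its prescribed data and prescribed accumulated force. In this system, an input of group $j$ is set to $0$ before its own slot and to $\Delta$ after it. The inputs of group $j+1$ are set to $\Delta$ in slots $4k-1$ and to $0$ in the other odd slots. On an odd slot,

$$\frac{d^2q}{ds^2}=\sum_{i=1}^3\varphi_iw_i+\tau_j^2(q+b),$$

where $b=O^*(1)$ is a prescribed constant vector.

For weights of size $O^*(1)$, both $q$ and $dq/ds$ are $O^*(1)$. By (11), the argument of each $\varphi_i$ is then $s-\vartheta+O^*(\eta)$ in $C^1$. The weights act on these arguments only through terms containing $\gamma_j$. By Gronwall's inequality, the arguments depend on the weights with Lipschitz constant $O^*(\eta)$.

First discard all $O^*(\eta)$ terms, including those in the prescribed data. Let $\varsigma\in[0,1]$ be the local variable of a slot. Then $\varphi_i=\Delta H_i(\varsigma)$, where $H_i$ rises linearly from $0$ to $1$ on $[i/4-1/16,\,i/4+1/16]$. The three conditions prescribe the moments of orders $0,1,2$ of $\sum_iw_i\,dH_i$. The measures $dH_i$ are distinct translates of one another. The conditions therefore reduce to a Vandermonde system, whose inverse is $O^*(1)$.

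The solution of this ideal system is explicit. The coordinate $c$ equals one. If $dy/d\varsigma$ must change by $r$, and the digit must change by $g$, then

$$\frac{d^2y}{d\varsigma^2}=2r(H_1-H_3),\qquad \frac{d^2e}{d\varsigma^2}=16g(H_1-2H_2+H_3).$$

The digit moves monotonically between its end values. The clock has four possible motions:

- In the first slot it rises from rest at $-1/2$ to $0$, reaching unit speed.
- In slots $4k-1$ it makes a concave turn from $1$ to $1$, with unit speed during the first and last $3/16$ of the slot.
- In slots $5,9,\dots,\theta-4$ it makes a convex turn from $0$ to $0$.
- In the last slot it descends from $0$ and stops at $-1/2$.

These motions satisfy the bounds in (b) and (c) without error.

On the unit ball about the ideal weights, the true conditions differ from this linear system by a map whose size and Lipschitz constant are $O^*(\eta)$. The contraction principle gives exact weights within $O^*(\eta)$ of the ideal ones. The constants do not grow during the induction, because (11) is independent of the deeper weights.

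It remains to check that the auxiliary system agrees with (10). Each window $[\vartheta,\vartheta+\Delta]$ lies at distance at least $3/(16\theta)$ from the ends of its slot. This margin exceeds all the $O^*(\eta)$ errors. Hence groups $j$ and $j+1$ are saturated at the values assumed. The weights of group $j+1$ sum to zero, so that group exerts no force on level $j+2$ during the odd slots. The deeper levels therefore remain at rest, with their inputs equal to zero. In the even slots, the prescribed data and uniqueness of solutions give exactly the required sweep or its reversal. ∎

*Lemma 7.* (Realization). There is a problem (7), with $(J+1)(M+2)+2$ states and $3J(2M+1)+4$ inputs, whose optimal trajectory, read backward in time, ends with a sweep of level $0$. Before that sweep, $q_j=r(t)q^\circ$ for all $j\ge1$, with $r(t)>0$.

*Proof.* Let $\pi$ consist of the vectors $\alpha_jq_j$ and two auxiliary coordinates. To an input of group $j$ assign the column $\sqrt\eta\,(a,w)$, placed in levels $j$ and $j+1$, and the upper bound $\sqrt\eta\,\alpha_j\Delta$. Its value is then $\sqrt\eta\,\alpha_j\varphi$, and (8) gives (10), apart from the constants $f_j$. These columns form a block bidiagonal matrix of norm $O^*(\sqrt\eta)\le1$.

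Four further inputs supply the constants and the decay at $-\infty$. For $i=1,2$, define

$$\chi_i(t)=\begin{cases}\sinh i\,\tanh i\;e^{(t-i)\coth i},&t\le i,\\ \cosh t-\operatorname{sech}i,&t\ge i.\end{cases}$$

This solves the scalar equation (8) with $B=1/\sinh i$ and upper bound $\tanh i$. Its input is saturated for $t\ge i$. For $t\ge2$, the difference $\chi_2-\chi_1$ is a positive constant.

The logarithmic derivative of $\chi_1$ is nonincreasing. It exceeds that of $\chi_2$ for $t\ge2$, and the latter is constant for $t\le2$. Thus $\chi_1/\chi_2$ is strictly increasing and less than one on all of $\mathbb R$.

We place scaled and rotated copies of $(\chi_1,\chi_2)$ in two orthogonal planes. The first is spanned by one auxiliary axis and

$$\pi^\circ=\big(\alpha_0(0,1,0),\ \alpha_1q^\circ,\dots,\alpha_Jq^\circ\big).$$

Orient the copy so that its component along $\pi^\circ$ is proportional to $\chi_2-\chi_1$. Scale it so that this component is $r(t)\pi^\circ$, with $r=1$ for $t\ge2$.

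The second plane is spanned by the other auxiliary axis and the $y_0$ axis. Orient this copy so that $\alpha_0y_0$ is a positive multiple of $\chi_1-\chi_2\,\chi_1(3)/\chi_2(3)$. Scale it so that $\alpha_0\dot y_0(3)=1$.

For $t\le3$ we have $y_0\le0$ and $r>0$, so all inputs of the groups vanish. The sum of the two copies therefore solves (8). At $t=3$ it has the initial data of a sweep of level $0$. The four new inputs are saturated, and their constant force gives exactly the terms $f_j$, with an absolute $\beta$.

At that time their saturation margins are at least $c\alpha_0$, and without the other inputs these margins would increase. The other inputs exert a force $O^*(\eta\alpha_0)$ for a time $\tau_0$. Thus the four inputs stay saturated until $t_f=3+\tau_0$. Finally, $\pi(t_f)$ and $\dot\pi(t_f)$ are bounded by an absolute constant, and so is $x_0$. ∎

### 5.2 Number of intervals

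*Theorem 8.* (Lower bound for every piecewise polynomial hold). Let $\varepsilon\to0$, with $m\ge L$ and $\log m=o(L)$. There are problems (7), with at most $m$ states and at most $m$ inputs, for which every $\varepsilon$-optimal input with $N$ polynomial pieces of degree at most $d$ satisfies

$$N(d+1)\ge\exp\Big((1-o(1))\sqrt{\tfrac12L\log(m/\sqrt L)}\Big).$$

The grid and the coefficients may depend arbitrarily on the problem.

*Proof.* Use the problem of Lemma 7. Its optimal trajectory contains $(2M)^{J-1}$ sweeps of level $J-1$, alternately forward and reversed. During each, any fixed input $u_i^*$ of group $J-1$ passes between $0$ and $\bar u_i=\sqrt\eta\,\alpha_{J-1}\Delta$. It holds each of these values for a time of at least $\tau_J/8$.

Suppose that $\varepsilon<\bar u_i^2\tau_J/64$, and let $u$ be $\varepsilon$-optimal. By Lemma 2(a), the function $u_i-\bar u_i/2$ must have the same strict sign as $u_i^*-\bar u_i/2$ on part of every such holding interval. It therefore changes sign at least $(2M)^{J-1}$ times. A function with $N$ polynomial pieces of degree at most $d$ changes sign fewer than $N(d+1)$ times.

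By (9), the condition on $\varepsilon$ holds if

$$2J^2\log\theta+CJ\log M\le L.$$

Take $M=\lfloor m/(10\sqrt L)\rfloor$ and the largest such $J$. Then $J\to\infty$ and $J=(1-o(1))\sqrt{L/(2\log M)}$. The numbers of states and inputs are at most $m$, and the stated bound follows. ∎

In the range (2), the factors $(m\ell)^C$ and $O(\sqrt\ell)$ in Theorem 5 are $\Phi^{o(1)}$. Hence, for any sufficiently large fixed $\kappa$, the worst-case value of the least attainable $N(d+1)$ is

$$\exp\Big((1+o(1))\sqrt{\tfrac12\log m\,\log(1/\varepsilon)}\Big).$$

### 5.3 Computing time

An algorithm might find $V^*$ without writing down an input. To cover this possibility we use the strong exponential time hypothesis (SETH), which originates with Impagliazzo and Paturi (2001). It asserts that for every $\lambda>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $v$ variables cannot be decided in time $O(2^{(1-\lambda)v})$.

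*Theorem 9.* (Lower bound for every algorithm). Under SETH, there is no $\lambda\in(0,1)$ for which a deterministic algorithm approximates $V^*$ within $\varepsilon$, for all rational problems (7), in time

$$(SL)^{O(1)}\exp\Big((1-\lambda)\sqrt{\tfrac12L\log m}\Big).$$

The instances used in the proof satisfy (2).

*Proof.* Fix $k$ and consider a $k$-CNF formula in $v$ variables. Put $J=\lceil\sqrt v\,\rceil$ and $M=2^J$. For large $v$ the formula has at most $M$ distinct clauses.

We start from Lemma 7. Each digit $e_1,\dots,e_J$ encodes $J$ bits. By Lemma 6, every assignment is displayed during some consecutive forward sweep, upper turn and reversed sweep of $y_J$. At all other times within the sweep of level $0$, we have $y_J\le O^*(\eta)$.

For a clause $G$, the number of true literals is a linear function $g_G$ of the digits, with nonnegative coefficients. It is exact during sweeps of level $J$ and their reversals. It is correct up to $O^*(\eta)$ during the upper turns, and is always at least $-O^*(\eta)$.

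*Evaluating the clauses.* Put $\nu=\tau_J^3$ and $\alpha=\nu\tau_J^2\alpha_J$. For each clause introduce a scalar $b_G$, initially at rest at zero, obeying

$$\ddot b_G=b_G+\tau_J^{-2}\sum_{i=1}^3w_i\psi_i,\qquad \psi_i=\big[y_J-(i/4-1/16)c_J-2g_G\big]_0^{1/8}.\tag{12}$$

Choose the three weights so that, when $g_G=0$, a forward sweep takes $b_G$ from rest at $0$ to rest at $1$, with $\sum_iw_i/8=-\tau_J^2$. This is an $O^*(\eta)$ perturbation of the linear system for a digit in Lemma 6. It has a solution $w_i=O(1)$, along which $b_G\ge-O^*(\eta)$.

If the clause is false, $b_G$ stays at $1$ during the upper turn, and the reversed sweep returns it exactly to zero. If the clause is true, all $\psi_i$ vanish and $b_G$ stays at zero. They also vanish at all remaining times. Consider the signal

$$Y=y_J-\tfrac98c_J-\sum_Gb_G,$$

and write $Y_+=\max(Y,0)$. By Lemma 6(c), $Y_+=0$ if the formula is unsatisfiable, whereas $\|Y_+\|\ge c\sqrt{\tau_J}$ if it is satisfiable.

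*Including the clauses in the plant.* Add a coordinate $\alpha b_G$ to $\pi$ for each clause, with zero initial state. For each $\psi_i$ add an input with upper bound $\sqrt\nu\,\alpha_J/8$ and switching function

$$\sqrt\nu\,\Big(\alpha_J\big(y_J-(i/4-1/16)c_J-2g_G\big)+w_i\,\alpha b_G\Big).$$

Its column has norm $O^*(\sqrt\nu)$, since $\alpha_J\le\alpha_j$ for $j\le J$.

Let $\hat u$ consist of the old optimal input and the signals $\sqrt\nu\,\alpha_J\psi_i$ from (12). For problems (7), the map from $Bu$ to $\pi$ acts on each coordinate separately, with $L^2$ gain at most one. Thus $\hat u$ produces exactly the coordinates $\alpha b_G$, and it changes the old coordinates by $O^*(\nu\alpha_J)$ in $L^2$. Consequently,

$$\|\hat u-\operatorname{sat}\sigma[\hat u]\|=O^*(\nu\alpha_J).$$

By Lemma 2(c), the optimal $\pi$ of the enlarged problem is within $O^*(\nu\alpha_J)$ of the constructed trajectory. Because the new columns are small, the optimal clause inputs are within $O^*(\nu^{3/2}\alpha_J)$ of those in $\hat u$. Only these inputs drive the new coordinates, whose errors are therefore

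$$O^*(\nu^2\alpha_J)=O^*(\tau_J\alpha).$$

The signal $\tilde Y$, formed like $Y$ from the true optimal trajectory, thus satisfies

$$\|\tilde Y-Y\|=O^*(\tau_J)=o(\sqrt{\tau_J}).$$

*Reading the answer from the cost.* Form a second problem by adding one input, constrained only to be nonnegative, whose switching function is $s=\alpha\tilde Y/M$. Its column has norm at most one. By strong convexity, the optimal cost decreases by at most $\frac12\|s_+\|^2$. Giving the new input the value $s_+/2$ shows that it decreases by at least $\frac14\|s_+\|^2$. Satisfiability is therefore decided by computing the two optimal costs to accuracy

$$\varepsilon=c\,\alpha^2\tau_J/M^2.$$

*Size of the reduction.* By (9),

$$L=(2+o(1))J^2\log M,\qquad m=M^{1+o(1)},\qquad \sqrt{\tfrac12L\log m}=(1+o(1))\,v\log2.$$

These parameters satisfy (2).

The optimal cost in (7) is Lipschitz in $B$, in $x_0$, and in relative changes of the upper bounds. The last assertion follows by rescaling each input. Hence the data can be rounded to $O(L)$ digits.

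These digits can be computed in time polynomial in $M$ and $L$. Indeed, the weights are obtained by the contractions of Lemma 6. Each evaluation integrates an auxiliary system with $O(M)$ transversal switchings, because the arguments have slope $1+O^*(\eta)$. Between switchings the system is affine with constant coefficients, so Taylor series and bisection suffice. Passing from one level to the next amplifies errors by at most $M^C$.

The reduction therefore takes time $2^{O(\sqrt v)}$. The supposed algorithm would decide satisfiability in time $2^{(1-\lambda+o(1))v}$ for every $k$, contradicting SETH. ∎

### 5.4 General polyhedral constraints

Algorithm 1 relies on the fact that saturating a polynomial creates few breakpoints. This can fail when the constraints couple the inputs.

*Theorem 10.* (Coupled constraints). In Assumption 1, allow $\mathbb U$ to be any polyhedron containing $0$. Then a zero-order hold with $\tilde O(\varepsilon^{-1/2})$ intervals attains cost error $\varepsilon$. Conversely, there are stable two-state problems with $O(L)$ inputs, $O(L)$ constraints and $\kappa=L^{O(1)}$, for which every $\varepsilon$-optimal input with $N$ polynomial pieces of degree at most $d$ satisfies

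$$N(d+1)\ge\varepsilon^{-1/2}L^{-O(1)}.$$

*Proof.* Lemmas 2 and 3 remain valid with $\operatorname{sat}$ denoting projection onto $\mathbb U$. After truncation, $\sigma^*$ and $u^*$ have moderate Lipschitz constants. Let $u$ be the average of $u^*$ on each of $N$ equal intervals. This input is feasible, and $u-u^*$ has zero mean on each interval. Both terms in (4) are therefore $\tilde O(N^{-2})$.

For the lower bound, take

$$\mathbb U=\{u\in\mathbb R^{J+1}:\ |u_0|\le1,\ \ |u_{j-1}|-2^{-j}\le u_j\le1\ \ (1\le j\le J)\}.$$

Put $\lambda_j=(J+1-j)2^{-j}$, and project $(\sigma_0,-\rho\lambda_1,\dots,-\rho\lambda_J)$ onto $\mathbb U$, where $\rho\ge1$. For every fixed $u_0\in[-1,1]$, the minimizing remaining coordinates are

$$u_j=|u_{j-1}|-2^{-j}.\tag{13}$$

To verify this, note that stationarity gives the multipliers

$$\mu_j=\rho\lambda_j+u_j+\mu_{j+1}\operatorname{sgn}u_j,\qquad \mu_{J+1}=0.$$

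Since $|u_j|\le2^{-j}=\lambda_j-2\lambda_{j+1}$, downward induction gives $0\le\mu_j\le2\rho\lambda_j$. This proves (13). It also shows that $u_0=\pm1$ whenever $\pm\sigma_0\ge1+\rho J$.

Let $A=\operatorname{diag}(-1,-2)$, $Q=I$, $R=I$ and $T=\infty$. Let the rows of $B$ be $b(17J,-\lambda_1,\dots,-\lambda_J)$ and $b(1,0,\dots,0)$. The switching function then has the form above. Choose $x_0$ so that, for zero input,

$$\rho=6e^{-t},\qquad \sigma_0=102J(e^{-t}-2e^{-2t}).$$

With $b=J^{-C}$, any feasible input changes each of these functions by at most one, and $|x_0|=J^{O(1)}$. On $[0,1]$ we therefore have $1\le\rho\le7$, and $u_0^*$ moves from $-1$ to $1$.

By (13), $u_J^*$ alternates between $2^{-J}$ and $-2^{-J}$ at least $2^J$ times. Its Lipschitz constant is $J^{O(1)}$. Near each extreme value there is thus an interval of length $2^{-J}J^{-O(1)}$ on which $|u_J^*|\ge2^{-J-1}$. A function with fewer than $2^{J-1}$ sign changes fails to take the correct sign on at least $2^{J-2}$ of these intervals. By Lemma 2(a), the cost error is then at least $4^{-J}J^{-O(1)}$. Choosing the largest $J$ for which this bound exceeds $\varepsilon$ completes the proof. ∎

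## 6. CONCLUSIONS

For box constraints and a diagonal input penalty, under Assumption 1, the continuous-time CLQR has no highest algebraic order of convergence. Nested grids give feasible inputs with work that is polynomial in the problem size and $\kappa$, and subpolynomial in $1/\varepsilon$.

In the range (2), with bounded $\kappa$, the exponent $\sqrt{\tfrac12\log m\,\log(1/\varepsilon)}$ is exact for the number of parameters of a piecewise polynomial input. Under SETH it is also exact for the running time. The same mechanism explains both bounds. Each layer of saturations can multiply the number of corners by about $m$, while a signal of frequency $m^j$ loses a factor of about $m^{2j}$ in passing through the state and the costate. After $J$ layers there are about $m^J$ corners, and their effect on the cost is about $m^{-2J^2}$.

For general polyhedral constraints, higher-order holds give no better worst-case exponent than the zero-order hold once the number of inputs may grow logarithmically with $1/\varepsilon$.

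These results concern worst cases, and we do not claim that the upper bound is sharp for a fixed number of inputs. The polynomial factors have not been optimized, and the algorithm has not been tested numerically. State constraints and nondiagonal input penalties are not covered.
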